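# A Short Proof of a Corrected Selection Consistency Theorem for Confounder-adjusted Survival Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia, Jiang, Li and Zhang [2016] stated that SCAD-penalized Kaplan–Meier weighted least squares, with spline adjustment for confounders, removes the inactive covariates of an accelerated failure time model and converges at the spline rate. We give a short, self-contained proof for a fixed number of candidate covariates. The theorem is false as printed, so we correct two misprints and add a design condition and a censoring-weighted moment condition. Counterexamples show that neither addition can be omitted. The conclusions are unchanged, as are the conditions on the spline dimension and the tuning parameter. The proof combines a dimension-free mean square bound for Kaplan–Meier sums with one comparison of the objective function, which identifies the oracle estimator as the unique global minimizer with probability tending to one.

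**Key words and phrases:** Accelerated failure time model; Kaplan–Meier weights; Oracle estimator; Redistribution to the right; Variable selection.

## 1 Introduction

Studies that relate gene expression to survival must allow for censoring and for clinical confounders. Xia et al. [2016] proposed an accelerated failure time (AFT) model in which genes act linearly and confounders act through unknown additive functions. After a screening step, they fit the model by least squares with the Kaplan–Meier weights of Stute [1993] and the SCAD penalty of Fan and Li [2001]. Their main result, Theorem 1, asserts selection consistency and convergence rates for this fit.

Their proof, the only one we know, compares values of the objective function four times. These comparisons give a preliminary rate, an improved rate, sparsity by contradiction, and the final rate. The proof quotes a strong law from Stute [1993] and a spline eigenvalue bound from Huang et al. [2004]. It also relies on two estimates for the weighted score and Gram matrix, their (A.3) and (A.4). These do not follow from a strong law, because the weights depend on the responses and the dimension grows with the sample size.

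Several related results are available. For uncensored data, Xie and Huang [2009] analyzed SCAD in partially linear models. Kim et al. [2008] and Kwon and Kim [2012] showed that the oracle estimator is asymptotically the global SCAD solution, and we borrow their strategy of verifying this directly. For Kaplan–Meier integrals, Mauro [1985] proved a first moment inequality, and Stute [1996] and Akritas [2000] proved central limit theorems for a fixed integrand. Goldberg [2019] obtained exponential inequalities for bounded integrands when there is positive probability of remaining under observation until the end of follow-up. The present problem involves unbounded integrands of growing dimension.

Our contribution is a proof of the theorem, for a fixed number of covariates and with the corrections listed in Section 3, that needs only one comparison. It rests on two observations.

- Given the complete data, the redistribution of mass described by Efron [1967] is a martingale. A direct variance calculation then bounds Kaplan–Meier sums in any dimension, with ties allowed. Censoring martingales are a standard tool (Robins and Rotnitzky [1992], Bang and Tsiatis [2000]), but we have not found this bound in the literature.
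- Every uncensored subject has weight at least $1/n$. The Gram matrix is therefore bounded below by an average of independent matrices, to which the argument of Ahlswede and Winter [2002] applies.

Beyond textbook probability, the proof quotes only the Golden–Thompson trace inequality. It uses no preliminary rate for the penalized estimator and no limit theory for the Kaplan–Meier estimator.

Section 2 defines the estimator and Section 3 states the theorem. Section 4 gives the counterexamples, and Section 5 discusses the scope of the result. The conditions and the complete proof are in the Appendix.

## 2 Estimation procedure

### 2.1 Model and weights

Let $(T_i,C_i,\mathbf X_i,\mathbf U_i)$, $1\le i\le n$, be independent copies of $(T,C,\mathbf X,\mathbf U)$, where $\mathbf X\in\mathbb R^p$, $\mathbf U\in[0,1]^d$ and

$$
T=\mathbf X^T\boldsymbol\beta_0+\sum_{j=1}^d g_{j0}(U_j)+\varepsilon .
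$$

The first $s$ entries of $\boldsymbol\beta_0$ are nonzero and the others vanish. We hold $p$, $d$ and the model fixed. The original proof also treats $p$ as fixed, since its sums over coordinates in (A.5) and (A.8) carry no factor depending on $p$.

We observe the covariates, $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Put $q(t)=P(C\ge t)$. Rank the $Y_i$, placing failures before censorings at ties. The subject of rank $i$ has Kaplan–Meier weight

$$
w_{(i)}=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}
=\frac{\delta_{(i)}}{n}\prod_{j<i}\Big(\frac{n-j+1}{n-j}\Big)^{1-\delta_{(j)}}. \tag{1}
$$

The two forms agree because $\prod_{j<i}(n-j)/(n-j+1)=(n-i+1)/n$. Write $w_i$ for the weight of subject $i$. Then $\sum_iw_i\le1$, and the second form gives $w_i\ge\delta_i/n$.

### 2.2 Variable selection

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the norm of $L_2[0,1]$. Let $\mathcal G_j$ be an $M_n$-dimensional space of polynomial splines of fixed degree, whose knot intervals have length at least a constant multiple of $1/M_n$. Define

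$$
r_n=(M_n/n)^{1/2},\qquad \rho_n=\max_j\inf_{g\in\mathcal G_j}\|g_{j0}-g\|.
$$

Equivalence of norms for polynomials on each knot interval gives a constant $K$ such that

$$
\sup_u g(u)^2\le KM_n\|g\|^2,\qquad g\in\mathcal G_j. \tag{2}
$$

Additive components are determined only up to constants. We therefore require the true and fitted components with $j\ge2$ to integrate to zero. Let $\mathbf B_j$ be an orthonormal basis of the resulting subspace of $\mathcal G_j$, with no constraint for $j=1$. Put

$$
\mathbf V=(\mathbf X^T,\mathbf B_1(U_1)^T,\dots,\mathbf B_d(U_d)^T)^T,\qquad
\boldsymbol\theta=(\boldsymbol\beta^T,\boldsymbol\gamma_1^T,\dots,\boldsymbol\gamma_d^T)^T .
$$

These vectors have dimension $N\le p+dM_n$. Applying (2) to $g=\mathbf B_j(u)^T\mathbf B_j(\cdot)$ gives

$$
|\mathbf V|^2\le|\mathbf X|^2+dKM_n. \tag{3}
$$

The estimator $\hat{\boldsymbol\theta}$ is a global minimizer of

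$$
Q(\boldsymbol\theta)=\frac12\sum_{i=1}^n w_i(Y_i-\mathbf V_i^T\boldsymbol\theta)^2+\sum_{k=1}^p p_{\lambda_n}(|\beta_k|), \tag{4}
$$

and $\hat g_j=\mathbf B_j^T\hat{\boldsymbol\gamma}_j$. We use only the following properties of the SCAD penalty with constant $a>2$. It is nondecreasing and $\lambda$-Lipschitz, it equals $\lambda t$ for $0\le t\le\lambda$, and it equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

The *oracle estimator* $\boldsymbol\theta^o$ minimizes the first term of (4) subject to $\beta_{s+1}=\dots=\beta_p=0$.

## 3 Asymptotic results

**Theorem 1.** *In the setting of Section 2, assume conditions (C1)–(C5), the design condition (D1) and the moment condition (D2) of the Appendix. Suppose that*

$$
\rho_n\to0,\qquad n^{-1}M_n\log M_n\to0,\qquad \lambda_n\to0,\qquad \lambda_n/\max(r_n,\rho_n)\to\infty .
$$

*Then, with probability tending to one, $\boldsymbol\theta^o$ is the unique global minimizer of $Q$. Moreover:*

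*a. $P(\hat\beta_k=0\text{ for all }s<k\le p)\to1$.*

*b. $|\hat\beta_k-\beta_{k0}|=O_p(\max(r_n,\rho_n))$ for $1\le k\le s$.*

*c. $\|\hat g_j-g_{j0}\|=O_p(\max(r_n,\rho_n))$ for $1\le j\le d$.*

Parts a–c and the four rate conditions are those of Theorem 1 in Xia et al. [2016]. The identity $\hat{\boldsymbol\theta}=\boldsymbol\theta^o$ is an additional conclusion. Apart from making the spline conventions explicit, we have made the following changes.

*Two misprints are corrected.* Their objective function (8) divides the first term of (4) by $n$, although the weights already sum to at most one. Their (C2) has $Y$ where Stute's condition has $T$, which makes its second clause vacuous because $Y\le C$ always.

*A design condition is added.* Condition (D1) bounds the confounder densities, as the spline lemma they quote also requires, and makes the model identifiable from the uncensored subjects. Let $\tau_T$ and $\tau_C$ be the right endpoints of the supports of $T$ and $C$. When $\tau_T<\tau_C$, the function $q(T)$ is bounded away from zero. The inequality in (D1) is then equivalent to the population version of their (A.4).

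*A moment condition is added.* Condition (D2) is $E\{\varepsilon^2(1+|\mathbf X|^2)/q(T)\}<\infty$. When $\tau_T<\tau_C$, it holds automatically if either $\mathbf X$ or $E(\varepsilon^2\mid\mathbf X,\mathbf U)$ is bounded.

## 4 Counterexamples

These examples explain why the printed statement cannot be proved. They are not used in the proof of Theorem 1. In Examples 2–4 we take $d=1$, $U$ uniform, $M_n\asymp n^{1/10}$ and $\lambda_n=n^{-2/5}$, with equally spaced linear splines. Conditions (C1)–(C5) and the rate conditions hold in each, with $\rho_n=0$.

**Example 1 (the extra factor $1/n$).** With this factor, Lemma 1a gives $Q(\mathbf 0)=O_p(1/n)$. If some $|\beta_k|\ge\lambda_n$, then $Q(\boldsymbol\theta)\ge\lambda_n^2$, and $n\lambda_n^2\to\infty$. Hence every $\hat\beta_k$ tends to zero in probability, and part b fails whenever $s\ge1$.

**Example 2 (no design condition).** Let $X=U$, with bounded independent errors and no censoring. The pairs $(\beta_0,g_{10}(u))=(1,0)$ and $(2,-u)$ give the same data. Part b cannot hold for both.

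In the next two examples (D1) holds and $g_{10}=0$. If parts a–c held, (2) would make the fitted regression function accurate to

$$
\max_i|\mathbf V_i^T\hat{\boldsymbol\theta}-\mathbf X_i^T\boldsymbol\beta_0|=O_p(M_n^{1/2}r_n)=O_p(n^{-2/5}). \tag{5}
$$

**Example 3 (the factor $1/q(T)$ cannot be removed from (D2)).** Let $X$ be a random sign, let $\varepsilon$ have density $\frac32(1+|t|)^{-4}$, and let $q(t)=\exp(-e^t)$. Take $X,U,\varepsilon,C$ independent and $T=X+\varepsilon$. The intercept is unpenalized, so its normal equation and (5) would give $\sum_iw_i\varepsilon_i=O_p(n^{-2/5})$.

Put $\ell_n=\log(\frac12\log n)$, so that $q(\ell_n)=n^{-1/2}$ and $q(\ell_n+\log4)=n^{-2}$. Split the sum according to $T_i$.

- By Lemma 1b, the terms with $T_i\le\ell_n$ sum to $-E\{\varepsilon I(T>\ell_n)\}+O_p(n^{-1/4})$, and $E\{\varepsilon I(T>\ell_n)\}\asymp\ell_n^{-2}$.
- By Lemma 1a, those with $\ell_n<T_i\le\ell_n+\log4$ contribute $O_p(\ell_n^{-3})$.
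- The remaining subjects are all censored with probability at least $1-1/n$.

The sum therefore has exact order $(\log\log n)^{-2}$, a contradiction.

**Example 4 (the term $|\mathbf X|^2$ cannot be removed from (D2)).** Let $X_1$ and $\eta$ be random signs and let $P(\zeta>t)=t^{-5/2}$ for $t\ge1$, with $X_1,\eta,\zeta,U$ independent. Put $X_2=\eta\zeta$. Given these variables, let $\varepsilon=-\zeta^2$ with probability $1/(1+\zeta^2)$, and let $\varepsilon=1$ otherwise. Then $\varepsilon$ has conditional mean zero and $E\varepsilon^2=E\zeta^2<\infty$.

Take $T=X_1+\varepsilon$ and $C=3$, so there is no censoring. The first order condition for $\beta_2$ bounds $n^{-1}|\sum_iX_{i2}(T_i-\mathbf V_i^T\hat{\boldsymbol\theta})|$ by $\lambda_n$. With (5), this would give $n^{-1}\sum_i\varepsilon_iX_{i2}=O_p(n^{-2/5})$.

However, $\varepsilon X_2$ is symmetric and $P(|\varepsilon X_2|>t)\asymp t^{-3/2}$. Lévy's inequality gives

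$$
2P\Big(\Big|\frac1n\sum_i\varepsilon_iX_{i2}\Big|>n^{-1/3}\Big)\ge P\Big(\max_i|\varepsilon_iX_{i2}|>n^{2/3}\Big).
$$

The right side is bounded away from zero, again a contradiction.

## 5 Concluding Remarks

Like the original argument, ours concerns the global minimizer for a given set of candidate covariates. It does not analyze the screening step or the iterative algorithm.

Xia et al. [2016] also state a second theorem, on asymptotic normality, which we do not reprove. Under the conditions of Theorem 1, the identity $\hat{\boldsymbol\theta}=\boldsymbol\theta^o$ transfers any limit law for the oracle fit to the penalized fit. Questions about the limit distribution thus reduce to unpenalized weighted least squares.

## Appendix: Conditions and Proofs

The first five conditions are those of Xia et al. [2016], with (C2) corrected.

(C1) The error satisfies $E(\varepsilon\mid\mathbf X,\mathbf U)=0$, and $ET^2<\infty$.

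(C2) $C$ is independent of $T$, and $P(T\le C\mid T,\mathbf X,\mathbf U)=P(T\le C\mid T)$.

(C3) $E(\mathbf X\mathbf X^T)$ is finite and positive definite.

(C4) Either $\tau_T<\tau_C$, or both are infinite.

(C5) $\boldsymbol\beta_0$ belongs to a compact set, and each $g_{j0}$ has Sobolev smoothness two.

(D1) Each $U_j$ has a bounded density, and $E(\delta\mathbf V\mathbf V^T)\succeq\kappa\mathbf I$ for a constant $\kappa>0$ and all $n$.

(D2) $E\{\varepsilon^2(1+|\mathbf X|^2)/q(T)\}<\infty$.

We use (C3)–(C5) only to ensure that $E|\mathbf X|^2<\infty$, that $q(T)>0$ almost surely, and that $g_{j0}\in L_2$.

The first lemma handles the dependence between weights and responses. For continuous distributions without covariates, part a is due to Mauro [1985].

**Lemma 1.** *Assume (C2) and (C4). Let $\phi_i=\phi(T_i,\mathbf X_i,\mathbf U_i)$ for a measurable function $\phi$, and let $n\ge1$.*

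*a. If $\phi\ge0$, then $E\sum_iw_i\phi_i\le E\phi$.*

*b. If $\phi$ takes values in a Euclidean space and $E\{|\phi|^2/q(T)\}<\infty$, then*

$$
E\Big|\sum_iw_i\phi_i-E\phi\Big|^2\le\frac{19}{n}\,E\frac{|\phi|^2}{q(T)} .
$$

*Proof.* **Reduction to exponential censoring.** The sum depends only on the observations $(Y_i,\delta_i,\delta_i\mathbf X_i,\delta_i\mathbf U_i)$. By (C2), their law is the same as if $C$ were independent of $(T,\mathbf X,\mathbf U)$. We may therefore construct $C_j=\sup\{t:-\log q(t)\le e_j\}$, where the $e_j$ are standard exponential variables independent of each other and of the complete data.

Put $t_i=-\log q(T_i)<\infty$. Since $q$ is left continuous, $C_j<T_i$ if and only if $e_j<t_i$. Replacing $(T_i,C_i)$ by $(t_i,e_i)$ thus preserves each $\delta_i$ and the interleaving of failures with censorings. By (1), it preserves the weights. Condition on all $(T_i,\mathbf X_i,\mathbf U_i)$, and write $E^*$ for the conditional expectation.

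**Redistribution of mass.** Let $A(t)=\{i:\min(t_i,e_i)>t\}$ be the risk set and $R(t)$ its size. Start each subject with mass $1/n$. A subject who fails keeps its mass. A censored subject shares its mass equally among the others at risk, or keeps it if there are none.

All members of $A$ then have a common mass $W$, which a censoring multiplies by $R/(R-1)$ when $R\ge2$. By (1), an uncensored subject ends with mass $w_i$. Between the fixed times $t_i$, this is a finite-state Markov chain in which each member of $A$ is censored at rate one.

Let $m_i(t)$ be the mass of subject $i$, and put $S(t)=\sum_im_i(t)\phi_i$. It jumps only when some $k\in A$ is censored with $R\ge2$. The jump is

$$
\Delta_k=\frac{R}{R-1}\,W(\bar\phi-\phi_k),\qquad \bar\phi=\frac1R\sum_{l\in A}\phi_l .
$$

We have $\sum_{k\in A}\Delta_k=0$ and $\sum_{k\in A}|\Delta_k|^2\le4W^2\sum_{k\in A}|\phi_k|^2$. Hence $S$ is a martingale, and

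$$
E^*|S(\infty)-S(0)|^2\le4J,\qquad J=\sum_k|\phi_k|^2\int_0^{t_k}E^*\{W(t)^2I(k\in A(t))\}\,dt .
$$

Now $\sum_iw_i\phi_i=S(\infty)-D$, where $D=W\phi_k$ if a subject $k$ is censored while alone at risk, and $D=0$ otherwise. If $\phi\ge0$, then $D\ge0$ and $E^*S(\infty)=S(0)=n^{-1}\sum_i\phi_i$, which proves part a.

A censoring of this last kind occurs at most once, and at rate one while $R=1$. Thus $E^*|D|^2\le J$, and Minkowski's inequality gives

$$
E^*\Big|\sum_iw_i\phi_i-S(0)\Big|^2\le9J. \tag{A.1}
$$

**The bound on $J$.** Consider

$$
Z_k=I(k\in A)\,W^2\frac{R}{R+1}.
$$

Failures cannot increase $Z_k$. While $k\in A$, its own censoring sends $Z_k$ to zero. The censoring of any of the other $R-1$ subjects multiplies $Z_k$ by $1+2/(R-1)$. The drift of $Z_k$ is therefore at most $-Z_k+2Z_k=Z_k$, so $E^*Z_k(t)\le e^t/n^2$. Since $R/(R+1)\ge1/2$ when $k\in A$,

$$
J\le\frac2{n^2}\sum_k|\phi_k|^2(e^{t_k}-1)=\frac2{n^2}\sum_k|\phi_k|^2\Big(\frac1{q(T_k)}-1\Big).
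$$

Put $x=n^{-1}E\{|\phi|^2(1/q(T)-1)\}$ and $y=n^{-1}E|\phi|^2$. The unconditional expectation of the left side of (A.1) is at most $18x$, and $E|S(0)-E\phi|^2\le y$. Part b follows from $(\sqrt{18x}+\sqrt y)^2\le19(x+y)$. □

The second lemma uses the method of Ahlswede and Winter [2002]. We need the inequality of Golden [1965] and Thompson [1965]: for real symmetric matrices, $\operatorname{tr}e^{\mathbf F+\mathbf G}\le\operatorname{tr}(e^{\mathbf F}e^{\mathbf G})$.

**Lemma 2.** *Assume (C3), (D1) and $n^{-1}M_n\log M_n\to0$. With probability tending to one, $\sum_iw_i\mathbf V_i\mathbf V_i^T\succeq(\kappa/8)\mathbf I$.*

*Proof.* Put $\ell=M_n+\sqrt n$, $L=(1+dK)\ell$ and

$$
\mathbf H_i=\delta_i\mathbf V_i\mathbf V_i^T\,I(|\mathbf X_i|^2\le\ell).
$$

Since $w_i\ge\delta_i/n$, it suffices to bound $n^{-1}\sum_i\mathbf H_i$ from below. By (3), $\mathbf 0\preceq\mathbf H_i\preceq L\mathbf I$. Also by (3), the truncation changes $E(\delta\mathbf V\mathbf V^T)$ in operator norm by at most

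$$
(1+dK)\,E\{|\mathbf X|^2I(|\mathbf X|^2>\ell)\}\to0 .
$$

Thus $E\mathbf H_i\succeq(\kappa/2)\mathbf I$ for large $n$. As $e^{-t}\le1-t/2$ on $[0,1]$, we obtain $Ee^{-\mathbf H_i/L}\preceq e^{-\kappa/(4L)}\mathbf I$.

Removing one independent summand at a time with the Golden–Thompson inequality gives $E\operatorname{tr}\exp(-\sum_i\mathbf H_i/L)\le Ne^{-n\kappa/(4L)}$. By Markov's inequality,

$$
P\Big\{\lambda_{\min}\Big(\sum_i\mathbf H_i\Big)\le\frac{n\kappa}8\Big\}\le Ne^{-n\kappa/(8L)} .
$$

This tends to zero because $L/n\to0$ and $(L\log N)/n\to0$. □

*Proof of Theorem 1.* Write $\langle f,h\rangle_w=\sum_iw_if_ih_i$, with associated seminorm $\|\cdot\|_w$. Put $\alpha_n=\max(r_n,\rho_n)$, $c=\kappa/8$ and $\lambda=\lambda_n$. We work on the event of Lemma 2, where

$$
\|\mathbf V^T\mathbf v\|_w^2\ge c|\mathbf v|^2\quad\text{for all }\mathbf v. \tag{A.2}
$$

Censored subjects have weight zero, so $Y_i$ may be replaced by $T_i$ in (4).

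**The oracle estimator.** Let $g_j^*$ be the $L_2$ projection of $g_{j0}$ onto $\mathcal G_j$. It has the same integral as $g_{j0}$, because $\mathcal G_j$ contains the constants. Let $\boldsymbol\theta^*$ consist of $\boldsymbol\beta_0$ and the coefficients of the $g_j^*$. Then

$$
T=\mathbf V^T\boldsymbol\theta^*+b+\varepsilon,\qquad b=\sum_j(g_{j0}-g_j^*)(U_j),
$$

and $Eb^2=O(\rho_n^2)$ because the densities are bounded.

Apply Lemma 1a to $b^2$ and to $X_k^2$. Apply Lemma 1b to $\varepsilon\mathbf V$, which has mean zero by (C1) and satisfies $E\{\varepsilon^2|\mathbf V|^2/q(T)\}=O(M_n)$ by (3) and (D2). We obtain

$$
\|b\|_w=O_p(\rho_n),\qquad \max_{k\le p}\|X_k\|_w=O_p(1),\qquad |\langle\varepsilon,\mathbf V\rangle_w|=O_p(r_n). \tag{A.3}
$$

Put $\mathbf h=\boldsymbol\theta^o-\boldsymbol\theta^*$. The oracle normal equations and (A.2) give

$$
\|\mathbf V^T\mathbf h\|_w^2=\langle\varepsilon+b,\mathbf V^T\mathbf h\rangle_w
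\le\big(c^{-1/2}|\langle\varepsilon,\mathbf V\rangle_w|+\|b\|_w\big)\,\|\mathbf V^T\mathbf h\|_w .
$$

Hence both $\|\mathbf V^T\mathbf h\|_w$ and $|\mathbf h|$ are $O_p(\alpha_n)$. Since $\|g_j^*-g_{j0}\|\le\rho_n$ and the bases are orthonormal, parts a–c hold for the oracle estimator.

**Global optimality.** Let $\mathbf z=\langle T-\mathbf V^T\boldsymbol\theta^o,\mathbf V\rangle_w$. By the normal equations, $z_k=0$ unless $s<k\le p$. For those coordinates, (A.3) gives

$$
|z_k|\le|\langle\varepsilon,X_k\rangle_w|+\|X_k\|_w\big(\|b\|_w+\|\mathbf V^T\mathbf h\|_w\big)=O_p(\alpha_n)=o_p(\lambda).
$$

Also, $\lambda\to0$ and $\beta_k^o\to\beta_{k0}\ne0$ in probability for $k\le s$. So, with probability tending to one,

$$
\max_k|z_k|<\min(1,c/2)\,\lambda,\qquad |\beta_k^o|>\big(a+\sqrt{(a+1)/c}\,\big)\lambda\quad(k\le s). \tag{A.4}
$$

Expanding the square and using (A.2), we have for every $\mathbf v$

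$$
Q(\boldsymbol\theta^o+\mathbf v)-Q(\boldsymbol\theta^o)\ge\sum_{k=1}^N\Big[\frac c2v_k^2-z_kv_k+\big\{p_\lambda(|\beta_k^o+v_k|)-p_\lambda(|\beta_k^o|)\big\}\Big],
$$

where the term in braces is absent for $k>p$. Under (A.4), each summand is positive whenever $v_k\ne0$:

- For $k>p$, the summand is $cv_k^2/2$.
- For $s<k\le p$, we have $\beta_k^o=0$. Considering $|v_k|\le\lambda$ and $|v_k|>\lambda$ separately gives $cv_k^2/2+p_\lambda(|v_k|)\ge\min(1,c/2)\lambda|v_k|>|z_kv_k|$.
- For $k\le s$, we have $z_k=0$. If $|\beta_k^o+v_k|\ge a\lambda$, the penalty is unchanged. Otherwise (A.4) gives $cv_k^2/2>(a+1)\lambda^2/2$, which is the largest amount by which the penalty can fall.

Thus $\boldsymbol\theta^o$ is the unique global minimizer of $Q$ with probability tending to one, and parts a–c hold for $\hat{\boldsymbol\theta}$. □
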